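# A Simpler Scaling Algorithm for Independent Assignment on Graphic Matroids

Claude

*Autonomous unpublished manuscript*

Gabow and Xu proved that weighted intersection of two graphic matroids can be solved deterministically in time $O(\sqrt n\,(m+n\log n)\log n\log(nN))$ and space $O(m)$. Here the graphs have $n$ vertices and $m$ edges, the weights are integers of magnitude at most $N$, and the machine is a word RAM. A short self-contained proof of this theorem is given. It replaces their depth-first search for augmenting paths by an auction whose rounds only delete edges from a graph. The space is the same and the time is $O(\sqrt{nm(m+n\log n)}\,\log n\log(nN))$, which is never larger and is slightly smaller on very sparse graphs.

## 1. Introduction.

Given two graphs on the same set of weighted edges, the graphic matroid intersection problem asks for a heaviest set of edges that is a spanning forest of both. It includes weighted bipartite matching and minimum arborescences. The main theorem of Gabow and Xu [GX90, Theorem 4.1] solves it, for integer weights, in time
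$$O(\sqrt n\,(m+n\log n)\log n\log(nN))$$
and space $O(m)$. This paper gives a simpler proof. It covers the same variants of the problem: prescribed cardinality, unrestricted cardinality, maximum cardinality and independent assignment.

The proof in [GX90] starts from a scaling algorithm for general matroids, which is analyzed in a separate paper [GX96]. That algorithm finds augmenting paths by a depth-first search guided by topological numbers. Most of the work lies in answering its fundamental cocycle queries while the spanning tree changes. This takes four cooperating data structures and a contracted graph that is periodically rebuilt. The Hungarian search needs further structures built on heavy paths.

Two observations remove this machinery. First, the depth-first search can be replaced by a two-line auction. If ties favor the bases with which a round of the auction began, then each weight changes at most once in the round, and the round still makes a full unit of progress. The cocycle queries of a round become a sequence of edge deletions, which one list handles in time $O(m\log^2 n)$. Second, this cost is affordable. A Hungarian search can be done in time $O(m+n\log n)$ by Dijkstra's algorithm on a sparse network. So we can stop the auction after about $\sqrt n/\log n$ rounds and finish with about $\sqrt n\log n$ searches.

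Balancing the two costs gives time $O(\sqrt{nm(m+n\log n)}\,\log n\log(nN))$. For real weights the searches alone give time $O(nm\log n)$, which implies the strongly polynomial bound of [GX90]. The separate bounds of [GX90] for unweighted intersection are not reproved here.

The ingredients have the following sources.

- The dual variables are Frank's weight splitting [Fra]. Lemma 2.1 follows Gabow and Tarjan [GT] and [GX96].
- The plan of an auction followed by shortest paths is due to Orlin and Ahuja [OA], and for matroids to Fujishige and Zhang [FZ] and Shigeno and Iwata [SI]. Our Search Step is that of [FZ], in the form given by Tu [Tu].
- Blikstad and Tu [BT] run the auction in batches and also break ties toward the old bases, but their number of rounds is larger. Our round can be viewed as Fleiner's deferred acceptance algorithm for matroids [Fl], run with duplicated elements.
- The deletion algorithm is a version of the level method of Holm, de Lichtenberg and Thorup [HLT], with bit vectors to save space as in [Th] (see also [HRW]). We prove the version we need in full.
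- The sparse network is a transmuter in the sense of Tarjan [T82]. It is built with the blocks and doubling familiar from range minimum queries [BF].

The contribution of this paper is the auction round of Lemma 2.2 and the way these ingredients are simplified and combined. Other recent work gives the unweighted graphic bound up to polylogarithmic factors by a general randomized method [BMNT], and reduces the number of oracle queries for weighted intersection [Tu, EN]. These results do not give the bound above.

Section 2 presents the algorithm for arbitrary matroids. Section 3 implements the Search Step on graphs. Section 4 implements the Auction Step and proves the theorem for common bases. Section 5 treats the variants. We close this section with notation and the standard facts that are used.

The graphs are $G_0,G_1$, with common edge set $E$ and graphic matroids $\mathbf M_0,\mathbf M_1$. They may have loops and parallel edges. We have $m=|E|$, $N\ge1$, and $n\ge 2$ is the larger number of vertices. Isolated vertices are ignored, so $n\le 2m$. Among elements having the same ends in both graphs only the heaviest is needed. A radix sort discards the others, so $\log m=O(\log n)$. Logarithms are to base two. A machine word has $\Theta(\log(mnN))$ bits.

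We write $\chi_A$ for the characteristic function of a set $A$, and $x(A)$ for $\sum_{e\in A}x(e)$. Let $B$ be a base. Then $C_B(e)$ is the fundamental circuit of $e$ if $e\notin B$, and its fundamental cocircuit if $e\in B$. A *swap* for $B$ is a pair $f\in B$, $g\notin B$ with $f\in C_B(g)$; executing it gives the base $B-f+g$. A base is *$x$-maximum* if it maximizes $x(B)$. The following are textbook properties of the greedy algorithm [L].

(F1) $B$ is $x$-maximum if and only if $x(f)\ge x(g)$ for every swap $f,g$. So $B$ stays maximum if weights rise inside it or fall outside it, or if a nondecreasing function is applied to all weights.

(F2) The unique lightest element of a circuit is in no maximum base. The unique heaviest element of a cocircuit is in every maximum base.

(F3) Let $B$ be maximum. If the weight of $e\in B$ falls, exchanging $e$ for a heaviest element of $C_B(e)$ gives a maximum base. If the weight of $g\notin B$ rises, exchanging $g$ for a lightest element of $C_B(g)$ does. An element may be exchanged for itself.

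Besides heaps and balanced trees with split and join [T83], we use two standard tools. Dynamic trees [ST] maintain a forest in linear space, under linking, cutting, changing an edge weight and finding a lightest edge on a path, in amortized time $O(\log n)$ per operation. Nearest common ancestors in a fixed forest can be found in constant time after linear preprocessing [HT].

## 2. Matroid intersection algorithm.

This section finds a maximum weight common base of any two matroids $\mathbf M_0,\mathbf M_1$ of rank $r\ge1$ on $m$ elements, or reports that no common base exists.

Add $N$ to every weight and multiply by $r+1$. The weights are now nonnegative, and a common base whose weight is within $r$ of the maximum is optimal. The algorithm has one *scale* for each of the $O(\log(rN))$ bits of these weights. Let $w$ be the weights given by the leading bits seen so far, and let a bar denote values at the end of the previous scale. Thus $w-2\bar w$ has values in $\{0,1\}$. For the first scale put $\bar w=\bar v=0$.

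A scale maintains two bases $S,T$, integer *duals* $u,v$ on $E$, and a number $\Delta$. Writing $v^0=2\bar v$, the invariants are these.

(I1) $S$ is a $u$-maximum base of $\mathbf M_0$ and $T$ is a $v$-maximum base of $\mathbf M_1$.

(I2) $u+v=w+\chi_S$.

(I3) $v=v^0+\Delta$ on $S-T$, and $v=v^0$ on $T-S$.

To begin the scale, set $\Delta=0$ and $v=v^0$. Choose a $v$-maximum base $T$ and a $(w-v)$-maximum base $S$, and set $u=w-v+\chi_S$. The scale ends when $S=T$. Let $p=|S-T|$.

**Lemma 2.1.** Suppose a common base exists and the invariants hold.

(*i*) $p\Delta\le 4r$.

(*ii*) If $S=T$ then $w(S)\ge w(B)-r$ for every common base $B$.

**Proof.** For any common base $B$, (I1) and (I2) give
$$w(B)\le u(B)+v(B)\le u(S)+v(T)=w(S)+r-v(S)+v(T). \tag{1}$$
This proves (*ii*).

For (*i*) let $B$ be the base found by the previous scale. In the first scale let $B$ be any common base and put $\bar u=\chi_B$. In both cases $B$ is $\bar u$-maximum in $\mathbf M_0$ and $v^0$-maximum in $\mathbf M_1$, and $\bar u+\bar v=\bar w+\chi_B$. By (I3),
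$$v(S)-v(T)=v^0(S)-v^0(T)+p\Delta\ge v^0(S)-v^0(B)+p\Delta .$$
With (1) this gives $p\Delta\le r+y(S)-y(B)$, where
$$y=w-v^0=2\bar u+(w-2\bar w)-2\chi_B.$$
The three terms of $y$ contribute at most $0$, $r$ and $2r$ to $y(S)-y(B)$. ∎

Part (*ii*) shows that the last scale ends with an optimal base. Part (*i*) justifies a *stopping test*: after each change of $\Delta$, if $p\Delta>4r$, the algorithm halts and reports that there is no common base.

A scale performs $K$ Auction Steps and then Search Steps, ending as soon as $S=T$. The integer $K\ge1$ is chosen in Section 4. An Auction Step increases $\Delta$ by one, and a Search Step decreases $p$ by one. By the stopping test there are at most $4r/K$ Search Steps.

We first describe the *Auction Step*. Let $S_0,T_0$ be the bases at its start. It grows a set $L$ of *lowered* elements and a set $R$ of *raised* elements, both initially empty. The duals are not changed until the end. Meanwhile $S$ and $T$ are kept maximum for the working weights
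$$\hat u=4u+\chi_{S_0}-2\chi_L,\qquad \hat v=4v+\chi_{T_0}+2\chi_R .$$
They are maximum at the start, by (F1). While some element $e\in S-T$ is not in $L$, do the following, using (F3).

(a) Add $e$ to $L$. Replace $S$ by a $\hat u$-maximum base $S-e+g$ (possibly $g=e$).

(b) Add $g$ to $R$. If $g\notin T$, replace $T$ by a $\hat v$-maximum base $T+g-f$ (possibly $f=g$).

When no such $e$ remains, set $u\leftarrow u-\chi_L$, $v\leftarrow v+\chi_R$ and $\Delta\leftarrow\Delta+1$.

**Lemma 2.2.** An Auction Step has at most $m$ iterations and preserves the invariants.

**Proof.** Each iteration adds a new element to $L$, which gives the bound. In the rest of the proof $u,v$ denote the duals at the start of the Step.

An element $e\in L-S_0$ has $\hat u(e)=4u(e)-2$. Every other element of its circuit $C_{S_0}(e)$ has working weight at least $4u(e)-1$. An element $e\in R\cap T_0$ has $\hat v(e)=4v(e)+3$. Every other element of its cocircuit $C_{T_0}(e)$ has working weight at most $4v(e)+2$. So by (F2), any $\hat u$-maximum base $S$ and $\hat v$-maximum base $T$ satisfy
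$$S\cap L\subseteq S_0,\qquad T_0\cap R\subseteq T. \tag{2}$$

We claim that after each iteration
$$\chi_S=\chi_{S_0}-\chi_L+\chi_R. \tag{3}$$
By induction, once $e$ has been added to $L$ this identity holds for $S-e$. Now $g\notin S-e$. If $g$ were already in $R$, the identity would force $g\in L-S_0$. This contradicts (2), since $g$ is in the new base. So $g$ is new to $R$, and adding it to both $S-e$ and $R$ gives (3).

Invariant (I2) follows from (3). Invariant (I1) follows from (F1), because
$$u-\chi_L=\lfloor\hat u/4\rfloor,\qquad v+\chi_R=\lfloor(\hat v+2)/4\rfloor .$$

For (I3), consider an element of $S-T$ at the end. It is in $L$, hence in $S_0$ by (2), hence in $R$ by (3), hence not in $T_0$ by (2). So it was in $S_0-T_0$, and its $v$-value rises by one.

Finally, an iteration removes from $S$ only an element outside $T$, and adds to $T$ only an element of $S$. So $T-S$ never gains an element. An element of $T-S$ at the end was therefore in $T-S$ throughout. It was never chosen as $g$, so its $v$-value does not change. ∎

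The *Search Step* uses the *exchange graph*, a directed graph with node set $E$. A swap $f,g$ for $S$ gives an arc $f\to g$ of length $u(f)-u(g)$. A swap $f,g$ for $T$ gives an arc $g\to f$ of length $v(f)-v(g)$. By (F1), invariant (I1) says precisely that all lengths are nonnegative. The Step has two parts.

(a) Let $d(e)$ be the distance from $S-T$ to $e$. Let $\delta$ be the smaller of $4r+1$ and $\min\{d(e):e\in T-S\}$. With $\pi=\max(\delta-d,0)$, set $u\leftarrow u-\pi$, $v\leftarrow v+\pi$ and $\Delta\leftarrow\Delta+\delta$. Apply the stopping test.

(b) Among the paths of length zero from $S-T$ to $T-S$, find a path $P$ with the fewest arcs. Execute all its swaps. Then add one to $u$ on the elements that entered $S$, and subtract one on those that left.

**Lemma 2.3.** A Search Step either halts correctly, or preserves the invariants and decreases $p$ by one.

**Proof.** Part (a) changes the length $\ell$ of an arc $a\to b$ to $\ell-\pi(a)+\pi(b)$. This is nonnegative since $d(b)\le d(a)+\ell$. Also $\pi=\delta$ on $S-T$ and $\pi=0$ on $T-S$. So the invariants hold when the stopping test is applied. If the algorithm continues then $\delta\le4r$. So $\delta$ was the length of a shortest path from $S-T$ to $T-S$, and that path now has length zero. Thus $P$ exists.

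Let $B$ be either base and $x$ its dual. Let $f_i,g_i$ be the swaps of $P$ for $B$, so $x(f_i)=x(g_i)$. Number them along $P$ if $B=S$, and in the opposite direction if $B=T$. Since $P$ has no shortcut of length zero, $f_i\in C_B(g_j)$ with $i<j$ implies $x(f_i)>x(g_j)$.

Now renumber the swaps by nondecreasing $x$-value, keeping the order of ties. Then $f_i\notin C_B(g_j)$ whenever $i<j$. So executing the swaps in this order never changes the circuit of a later swap. The result is a base of the same $x$-weight, hence a maximum base. The last change to $u$ restores (I2), and it preserves (I1) by (F1).

No arc enters $S-T$ and no arc leaves $T-S$. So an interior node of $P$ lies in both bases or in neither, and its two arcs belong to different bases. It therefore leaves both bases or enters both. The first node of $P$ leaves $S$ or enters $T$, and the last enters $S$ or leaves $T$. Thus $S-T$ and $T-S$ each lose one element and gain none, and (I3) is preserved. ∎

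In one scale a value of $v$ is doubled and then grows by at most the final $\Delta$, which is $O(r)$. So all numbers have magnitude $O(r^2N)$.

## 3. Hungarian search.

This section implements the Search Step on graphic matroids. The exchange graph can have about $mn$ arcs, so we replace it by a sparser network with the same distances.

Let $F$ be an $x$-maximum spanning forest of a graph. A *transmuter* for $F$ is an acyclic directed graph whose nodes are the edges of the graph together with some auxiliary nodes. Each node stands for a set of forest edges. A forest edge stands for itself and has no successors. A nonforest edge stands for the path of $F$ joining its ends and has no predecessors. The set of any node other than a forest edge is the union of the sets of its successors.

Give each edge $e$ the value $x(e)$, and give each auxiliary node the smallest weight in its set. By (F1) values never decrease along an arc. Let the length of an arc be the increase in value. Then there is a path from a nonforest edge $g$ to a forest edge $f$ exactly when $f,g$ is a swap, and every such path has length $x(f)-x(g)$.

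**Lemma 3.1.** A transmuter with $O(m)$ nodes can be built in time $O(m+n\log n)$ and represented in space $O(m)$. The arcs entering or leaving any node can be listed on request, in total time $O(m+n\log n)$ over all nodes.

**Proof.** Root each tree of $F$ and let $s=\lceil (n\log n)/m\rceil$. Choose a residue modulo $s$ such that at most $n/s$ vertices have depth with that residue, and *mark* those vertices. An upward path is *short* if it has at most $s$ edges. It is a *jump* if it starts at a marked vertex and has $2^js$ edges for some $j\ge0$. There are at most $(n/s)(1+\log n)=O(m)$ jumps.

Every upward path is a union of at most two short paths and two jumps. If it contains no marked vertex it is short. Otherwise the parts before its first marked vertex and after its last are short. The part between them, if nonempty, has $qs$ edges for an integer $q$. It is covered by two possibly overlapping jumps with $j=\lfloor\log q\rfloor$.

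The path of a nonforest edge consists of at most two upward paths, so it is a union of at most eight such pieces. The auxiliary nodes are the jumps and these pieces. Draw arcs from each nonforest edge to its pieces, from each jump with $j\ge1$ to its two halves, and from each short auxiliary node to its edges.

To build this, first find the nearest common ancestor of the ends of each nonforest edge. Then traverse $F$ depth-first, keeping the current root path in an array indexed by depth. With a table of logarithms, each piece and each jump is found in constant time. The value of a short node is computed in time $O(s)$, and the value of a longer jump from its halves.

We store all arcs except those leaving short nodes. Instead, each short node is filed at its lowest vertex, with its number of edges. Its successors are listed by walking up. To list the predecessors of a forest edge $f$, traverse the first $s$ levels of the subtree below $f$. Report each short node filed there that is long enough to reach $f$. A vertex, and each node filed at it, is inspected for at most $s$ edges $f$. So the total time is $O(ms)=O(m+n\log n)$. ∎

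**Theorem 3.1.** On graphic matroids a Search Step takes time $O(m+n\log n)$ and space $O(m)$. For real weights, with unit cost addition, subtraction and comparison, a maximum weight common base can be found in time $O(nm\log n)$ and space $O(m)$.

**Proof.** Take the transmuter for $T$ and the reverse of the transmuter for $S$, and identify the two nodes for each element. The paths of this network that join two elements through auxiliary nodes only correspond to the arcs of the exchange graph, and have the same lengths.

Part (a) needs only the distances up to $4r$. Dijkstra's algorithm, with one bucket for each distance [D], finds them in time $O(m+n\log n)$. For part (b), rebuild the network for the new duals and ignore the arcs of positive length. Give length one to each remaining arc that enters an element, and length zero to the others. A second run, with buckets $0,\dots,m$, finds $P$.

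For real weights use Search Steps alone, without scaling. Start with $u=w$ and $v=v^0=0$. Omit the cap $4r+1$, the stopping test and the last change to $u$. Then $u+v=w$ replaces (I2), and (1) becomes $w(B)\le w(S)-p\Delta$. So $S$ is optimal when $S=T$. If $T-S$ is unreachable then $\delta$ can be taken arbitrarily large, so there is no common base. There are fewer than $n$ searches. Each takes time $O(m\log n)$ with a Fibonacci heap [FT] in place of the buckets in part (a). ∎

## 4. Auction step.

This section implements the Auction Step on graphic matroids and completes the analysis. Section 4.1 maintains $T$. Section 4.2 maintains $S$ by three rules, and Section 4.3 gives the data structure for those rules. The candidates for $e$ are kept in a list, which changes by $O(1)$ elements per iteration.

### 4.1. Cycle problem.

Store $T$ as a dynamic tree with edge weights $\hat v$. Line (b) of the auction changes one weight, finds a lightest edge on one path, and does at most one cut and one link. This takes time $O(m\log n)$ per Auction Step.

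### 4.2. Cocycle problem: high-level.

We first reduce line (a) to edge deletion. For each value $x$ of $u$, contract the edges of $G_0$ with larger value and keep only the edges with value $x$. Let $H$ be the disjoint union of these graphs, without loops or isolated vertices. (These are the graphs $G_x$ of [GX90].) One run of Kruskal's algorithm constructs $H$, in time $O(m\log n)$. By the greedy algorithm, the spanning forests of $H$ are exactly the $u$-maximum bases of $\mathbf M_0$.

Give weight $0$ to the edges of $H$ outside $S_0$. Replace each edge of $S_0$ by two parallel copies, of weights $1$ and $-1$. When an element enters $L$, delete its heaviest copy. Then the elements of $L-S_0$ are absent, and the heaviest copy of any element $e$ that is present has weight $\hat u(e)-4u(e)$. The copies of weight $-1$ are never deleted, and they form a spanning forest.

Every $\hat u$-maximum base avoids $L-S_0$, by (2). It is also $u$-maximum, since $u=\lfloor(\hat u+2)/4\rfloor$. So the $\hat u$-maximum bases correspond to the maximum spanning forests of $H$.

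It remains to solve the following *deletion problem*. We are given a loopless graph $H$ with $O(m)$ edges and three different weights, and a maximum spanning forest $F$. Repeatedly an edge $e\in F$ that is not a bridge of $H$ is deleted. We must find an edge $h$ such that $F-e+h$ is a maximum spanning forest.

Each edge has an integer *level*, initially zero. A *$j$-cluster* is the vertex set of a component of the subgraph formed by the edges of level at least $j$. The *size* of a vertex set is the sum of its degrees in the initial graph. Let $D=O(m)$ be the size of the whole graph. We maintain two properties.

(A) Every cycle of $H$ has a *witness*: an edge outside $F$ that has both the smallest weight and the smallest level on the cycle.

(B) Every $j$-cluster with more than one vertex has size at most $D/2^j$.

Both hold initially. For (A), suppose a lightest edge $f$ of a cycle is in $F$. The cycle contains another edge of the cocycle $C_F(f)$. That edge is outside $F$, and by (F1) it is no heavier than $f$.

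The witness of a fundamental cycle can only be its nonforest edge. So (A) implies that $F$ is maximum, and that each $j$-cluster is spanned by edges of $F$ of level at least $j$. In particular a forest edge of level $i$ joins two different $(i+1)$-clusters. By (B) no level exceeds $\log D$.

To delete $e=ab$, leave it in $H$ and $F$ for the moment and apply the following rules until one of them finishes. Here $i$ is the current level of $e$, and $Q$ is the $(i+1)$-cluster of $a$. The set $X$ consists of the edges of level $i$, other than $e$, with an end in $Q$. To *promote* or *demote* an edge is to raise or lower its level by one.

*Rule 1.* If $X$ is empty, demote $e$.

*Rule 2.* If $X$ contains a forest edge $h$, promote $h$, unless this would violate (B). In that case interchange the names $a$ and $b$ instead.

*Rule 3.* Otherwise let $h$ be a heaviest edge of $X$. If both ends of $h$ are in $Q$, promote $h$. If not, delete $e$, add $h$ to $F$ and finish.

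**Lemma 4.1.** The rules preserve (A) and (B), keep all levels nonnegative, and keep $F$ a spanning forest. They are applied $O(m\log m)$ times in any sequence of deletions.

**Proof.** Say an edge *leaves* $Q$ if it has exactly one end in $Q$. Note that $e$ leaves $Q$, and that every edge of level at least $i$ that leaves $Q$ is in $X+e$.

In Rule 1, a cycle through $e$ leaves $Q$ by a second edge, which has level less than $i$. So its witness remains a witness when $e$ is demoted. Such a cycle exists because $e$ is not a bridge, so $i>0$. The only change of clusters is that the $i$-cluster containing $Q$ splits into $Q$ and the rest.

In Rule 2 the promoted edge is in $F$, so it is not a witness and (A) is preserved. The only change of clusters is that $Q$ merges with another $(i+1)$-cluster, and (B) is checked explicitly.

In Rule 3 only a cycle $C$ with witness $h$ needs attention. All edges of $C$ have level at least $i$. If $C$ contains another edge of $X$, that edge is outside $F$, has level $i$ and is no heavier than $h$. So it can serve as the witness. Otherwise only $e$ and $h$ can be edges of $C$ that leave $Q$, and the number of such edges is even. There are two cases.

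- If both ends of $h$ are in $Q$, then $C$ lies within $Q$. Its other edges have level greater than $i$, so $h$ is still a witness after its promotion.
- If $h$ leaves $Q$, then $C$ contains $e$, and it disappears when $e$ is deleted.

When $h$ leaves $Q$, the second case applies to the fundamental cycle of $h$. So $F-e+h$ is a spanning forest. That cycle has all levels at least $i$, so deleting $e$ changes no cluster. Promoting an edge with both ends in $Q$ changes none either. Thus Rule 3 preserves (B).

An edge is demoted only while it is being deleted. So each edge is promoted at most $\log D$ times and demoted at most $\log D$ times.

It remains to count interchanges. Consider the subtree of $F$ spanning the $i$-cluster of $e$. It does not change while $e$ stays at level $i$. Removing $e$ divides it into two parts, of total size at most $D/2^i$. A refused promotion shows that the part containing $a$ has size greater than $D/2^{i+1}$. So the other part has size less than $D/2^{i+1}$, and no promotion in it is refused. Hence there is at most one interchange for each level that $e$ passes through. ∎

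### 4.3. Data structures.

We show that a rule can be applied in time $O(\log m)$, using space $O(m)$ in all.

Keep the $D$ edge ends of the initial graph in one list. The ends at any vertex form an interval of the list, and so do the ends in any cluster. Initially it suffices to group the ends by component and then by vertex. Ends of deleted edges stay in the list, so the size of a cluster is the length of its interval.

Label the *gap* between two consecutive ends with the largest $j$ for which they lie in the same $j$-cluster. Use $\infty$ within a vertex, and $-1$ between components and at the two extremes of the list. The $j$-cluster of an end then extends to the nearest gap on each side with label less than $j$.

Each end of an edge of $H$ other than $e$ has a *type*. The type records the level of the edge, its weight and whether it is in $F$. The other ends have no type. There are $O(\log m)$ types, so a set of types is a bit vector of $O(1)$ words.

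Store the ends and gaps as the leaves of a balanced tree. Each node records, for its subtree, the number of ends, the smallest gap label and the set of types. These fields are computed from the children in constant time. So in time $O(\log m)$ we can:

- find the interval and size of the $j$-cluster of a given end;
- test whether an end lies in an interval;
- find an end of a given type in an interval;
- change a type or a label, or move an interval.

Searching $Q$ for the six types of level $i$ determines which rule applies and finds $h$.

Clusters change only in Rules 1 and 2, and each change is one move of $Q$. Take $Q$ out of the list, and replace the two gaps beside it by one gap with the smaller label. In Rule 1, put $Q$ directly after the rest of its former $i$-cluster, with a new gap of label $i-1$ between them. In Rule 2, put $Q$ directly after the $(i+1)$-cluster with which it merges, with a new gap of label $i+1$ between them. In both cases the old gap at that position now follows $Q$. Since $Q$ moves only within its former $i$-cluster, all clusters are still intervals and all labels are correct.

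With Lemma 4.1 and Section 4.1, this shows that an Auction Step takes time $O(m\log^2 n)$ and space $O(m)$.

**Theorem 4.1.** For two graphic matroids with integer weights of magnitude at most $N$, a maximum weight common base can be found, or shown not to exist, deterministically in space $O(m)$ and time
$$O\big(\sqrt{nm(m+n\log n)}\,\log n\log(nN)\big).$$
In particular the time is $O(\sqrt n\,(m+n\log n)\log n\log(nN))$.

**Proof.** We can assume the matroids have the same rank $r$, with $1\le r<n$. Section 2 shows that the algorithm is correct and has $O(\log(nN))$ scales. A scale is initialized by Kruskal's algorithm. It then does at most $K$ Auction Steps and at most $4r/K$ Search Steps. By Theorem 3.1 and the bound just proved, its time is
$$O\big(Km\log^2 n+(n/K)(m+n\log n)\big).$$
Choose $K=\big\lceil\sqrt{n(m+n\log n)/m}\,/\log n\big\rceil$. Both terms are then $O(\sqrt{nm(m+n\log n)}\,\log n)$. Only the bases and duals are kept between Steps, so the space is $O(m)$. ∎

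## 5. Other forms of the problem.

This section extends Theorem 4.1 to the remaining variants. The basic one asks for a heaviest common independent set of a given cardinality $k$.

Add to each $G_i$ a set $Z_i$ of new edges of weight zero, parallel to the edges of a spanning forest of $G_i$. We can assume $k\le|Z_0|,|Z_1|$, since otherwise there is no solution. On the ground set $E\cup Z_0\cup Z_1$, let $\mathbf M'_i$ be the direct sum of the graphic matroid of the enlarged $G_i$ and the uniform matroid of rank $|Z_{1-i}|-k$ on $Z_{1-i}$.

A common base of $\mathbf M'_0$ and $\mathbf M'_1$ contains $|Z_i|-k$ elements of $Z_i$, and hence exactly $k$ elements of $E$. Conversely, any common independent $k$-subset of $E$ extends to a common base. The new matroids have rank $O(n)$ and $O(m)$ elements.

Section 2 applies to these matroids unchanged. Every swap lies within one summand, so we need only implement the two Steps on a uniform matroid. In the Auction Step, keep the base elements in one heap and the other elements in another. An exchange then takes time $O(\log n)$. In the Search Step the transmuter needs at most one auxiliary node. It has an arc from every nonbase element and an arc to every base element.

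**Theorem 5.1.** For two graphic matroids with integer weights of magnitude at most $N$, the bounds of Theorem 4.1 hold for finding a heaviest common independent set of given cardinality, of unrestricted cardinality, or of maximum cardinality. They also hold for the corresponding independent assignment problems, where $m$ counts the edges and the allowed pairs.

**Proof.** The case of given cardinality was just treated. For unrestricted cardinality, add $n$ elements of weight zero, each an isolated edge in both graphs, and take $k=n$. For maximum cardinality, add $2nN$ to every weight and solve the unrestricted problem.

In independent assignment we are given weighted pairs, each consisting of an edge of $G_0$ and an edge of $G_1$. We must choose disjoint pairs whose edges form a forest in each graph. Make each pair an element, having the ends of its first edge in $G_0$ and the ends of its second edge in $G_1$. Pairs that share an edge become parallel, so the feasible choices are exactly the common independent sets. ∎
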